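# Relative-error proximal point algorithms on monotone problems without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter proved that their inexact proximal point algorithms for monotone inclusions and variational inequalities converge weakly when a solution exists. When none exists, the iterates are known to be unbounded. We describe the behavior of the same algorithms in this second case, assuming that the relative tolerances are bounded away from one and that the partial sums $\Lambda_k$ of the regularization parameters $\lambda_k$ tend to infinity.

In finite dimensions the iterates tend to infinity, and their norm has the same order as that of the resolvent with parameter $\Lambda_k$ at the starting point. If also $\lambda_k/\Lambda_k\to0$, they agree, up to a vanishing relative error, with the exact unit-step proximal sequence at time $\Lambda_k$. For inclusions with a fixed positive tolerance, this condition on the parameters cannot be weakened. In an arbitrary Hilbert space we give a sharp estimate for the linear drift of the iterates.

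Escape to infinity, which always holds for the exact unit-step method, can fail in every infinite-dimensional Hilbert space. For each positive tolerance we construct a Lipschitz monotone equation without solutions, and an admissible unit-step sequence that has its starting point as a strong cluster point.

**Key words.** maximal monotone operator – variational inequality – inexact proximal point method – relative error – error bound – infeasibility – recession direction

## 1. Introduction

An algorithm is often started before anyone knows whether the problem has a solution. Its convergence theory should therefore also say what the iterates do when there is none. This paper supplies that part of the theory for the proximal algorithms of Solodov and Svaiter [19], using error bounds built on their merit function.

Let $\mathcal H$ be a real Hilbert space and $T$ a maximal monotone operator on $\mathcal H$. We consider the inclusion
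$$0\in T(x).\tag{1}$$
A special case is the variational inequality $\mathrm{VIP}(F,C)$,
$$x\in C,\qquad \langle F(x),y-x\rangle\ge0\quad\forall y\in C,\tag{2}$$
where $C$ is nonempty, closed and convex, and $F:\mathcal H\to\mathcal H$ is continuous and monotone. It corresponds to $T=F+N_C$, with $N_C$ the normal cone operator.

Write $J_t=(I+tT)^{-1}$. The proximal point method [16] is the iteration $x^{k+1}=J_{\lambda_k}x^k$. The algorithms of [18, 19] solve each subproblem only to a relative tolerance $\sigma_k\le\bar\sigma<1$, and then take an extragradient step. They include the forward-backward method and the methods of Korpelevich and Tseng [13, 20]. The main convergence result of [19] (Theorems 3 and 5) states that the iterates converge weakly to a solution, *provided that one exists* and $\inf_k\lambda_k>0$. Without solvability, the strongest statement we know for these algorithms is that the iterates are unbounded [18]. This leaves open whether they tend to infinity, how fast, and in which direction.

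Much more is known for exact iterations. Let $\bar v$ be the element of least norm in $\overline{\operatorname{ran}T}$. Then $J_1^kx/k\to-\bar v$ by Pazy's theorem [14], and $\|J_1^kx\|\to\infty$ when (1) has no solution [6]; see [15] for variable parameters. Orbits of fixed-point-free nonexpansive maps in finite dimensions escape along a linear functional [11], and their limiting directions are studied in [4, 17]. Such results underlie infeasibility detection by splitting methods [2, 12]. For convex minimization without minimizers, see also [1, 10].

The theory of nonexpansive maps does not cover the relative-error algorithms, since an inexact step is not given by such a map. Nor can the errors be treated as a summable perturbation: on an unsolvable problem they need not tend to zero.

Put $\Lambda_k=\lambda_0+\dots+\lambda_{k-1}$. Assume that $\Lambda_k\to\infty$, that $\sigma_k\le\bar\sigma<1$, and that (1) has no solution. Our main results are the following.

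* If $\dim\mathcal H<\infty$, then $\|x^k\|\to\infty$, and $\|x^k\|$ has the exact order $\|J_{\Lambda_k}x^0-x^0\|$ (Theorem 3).
* If $\dim\mathcal H<\infty$ and
$$\lambda_k/\Lambda_k\to0,\tag{3}$$
then $x^k=J_1^{\lfloor\Lambda_k\rfloor}x^0+o(\|x^k\|)$ (Theorem 4). In the time scale $\Lambda_k$, the speed and the limiting directions of escape are thus determined by $T$ alone. For a fixed positive tolerance, (3) is necessary for this conclusion to hold for all inclusions (Example 1).
* If $\dim\mathcal H=\infty$, the iterates can return arbitrarily close to $x^0$ infinitely often. This happens with $\lambda_k\equiv1$, an arbitrarily small tolerance and a Lipschitz operator (Theorem 6).

Condition (3) holds, for example, for bounded parameters. The first two results include the case $\bar v=0$, where a limit of Pazy's type gives no information about the order or direction of escape. For instance, $T(x)=-e^{-x}$ on $\mathbb R$ produces logarithmic growth.

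Section 2 contains the error bounds. Section 3 applies them to the algorithms, first in Hilbert space, then in finite dimensions, and then to variational inequalities. Section 4 constructs the infinite-dimensional example, and Section 5 discusses the scope of the results.

## 2. Error bounds for successive proximal subproblems

For $y,v\in\mathcal H$, define
$$\varepsilon_T(y,v):=\inf\{\varepsilon\ge0\mid\langle v-w,y-z\rangle\ge-\varepsilon\ \ \forall z\in\mathcal H,\ w\in T(z)\}.\tag{4}$$
This is the least $\varepsilon$ for which $v$ belongs to the $\varepsilon$-enlargement [7] of $T$ at $y$. The merit function of [19] for the subproblem with center $x$ and parameter $\lambda>0$ is
$$S_{\lambda,x}(y,v):=\|\lambda v+y-x\|^2+2\lambda\varepsilon_T(y,v).\tag{5}$$

### 2.1. Two properties of the merit function

We first compare an inexact step with an exact step taken from another point. Corollary 1 and Lemma 3 of [19] are the cases $p=x$ and $0\in T(p)$ of the following inequality.

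**Lemma 1.** *Let $x,y,v,p\in\mathcal H$ and $\lambda>0$. Set $x^+=x-\lambda v$ and $p^+=J_\lambda p$. Then*
$$\|x^+-p^+\|^2+\|(x-y)-(p-p^+)\|^2\le\|x-p\|^2+S_{\lambda,x}(y,v).\tag{6}$$

*Proof.* Put $a=x^+-p^+$, $b=\lambda v-(p-p^+)$ and $e=y-x^+$. Then
$$x-p=a+b,\qquad y-p^+=a+e,\qquad (x-y)-(p-p^+)=b-e.$$
Since $(p-p^+)/\lambda\in T(p^+)$, definition (4) gives $\langle b,a+e\rangle\ge-\lambda\varepsilon_T(y,v)$. Insert this in the identity
$$\|a\|^2+\|b-e\|^2=\|a+b\|^2+\|e\|^2-2\langle b,a+e\rangle.\qquad\square$$

**Corollary 1.** *In the notation of Lemma 1,*
$$\|y-J_\lambda x\|^2\le S_{\lambda,x}(y,v).\tag{7}$$
*If $S_{\lambda,x}(y,v)\le\sigma\|y-x\|^2$ with $\sigma\in[0,1)$, then*
$$\|x^+-p^+\|^2\le\|x-p\|^2+\frac{\sigma}{1-\sigma}\|p-p^+\|^2.\tag{8}$$
*Finally, $\varepsilon_T(y,v)<\infty$ implies $v\in\overline{\operatorname{ran}T}$.*

*Proof.* Taking $p=x$ gives (7). Inequality (8) follows from (6) and
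$$\sigma\|a\|^2-\|a-b\|^2=\frac{\sigma}{1-\sigma}\|b\|^2-(1-\sigma)\Big\|a-\frac{b}{1-\sigma}\Big\|^2.$$
For the last assertion, apply (7) with $x=y+\lambda v$. The vector $(x-J_\lambda x)/\lambda\in\operatorname{ran}T$ is then within $\sqrt{2\varepsilon_T(y,v)/\lambda}$ of $v$. Let $\lambda\to\infty$. $\square$

The second property lets us treat a block of steps as a single step. It is a version, in terms of $S$, of the ergodic estimate of Monteiro and Svaiter [13].

**Lemma 2.** *For $m\le i<n$, let $\lambda_i>0$ and $x^{i+1}=x^i-\lambda_iv^i$. Suppose that the numbers*
$$e_i:=S_{\lambda_i,x^i}(y^i,v^i)-\|y^i-x^i\|^2$$
*are finite. Then, whenever $w\in T(z)$,*
$$\|x^{i+1}-z\|^2\le\|x^i-z\|^2-2\lambda_i\langle w,y^i-z\rangle+e_i.\tag{9}$$
*With $\tau=\sum_i\lambda_i$, $\hat y=\tau^{-1}\sum_i\lambda_iy^i$ and $\hat v=(x^m-x^n)/\tau$, we have*
$$S_{\tau,x^m}(\hat y,\hat v)\le\|\hat y-x^m\|^2+\sum_ie_i.\tag{10}$$
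*In particular, if all $e_i\le0$, then*
$$\|J_\tau x^m-x^m\|\le2\|\hat y-x^m\|.\tag{11}$$

*Proof.* If $x^+=x-\lambda v$, then for all $y,z$,
$$\|x^+-z\|^2-\|x-z\|^2=\|y-x^+\|^2-\|y-x\|^2-2\lambda\langle v,y-z\rangle.\tag{12}$$
Together with (4), this proves (9).

Sum (9) over $i$, and apply (12) to $x^n=x^m-\tau\hat v$ with $y=\hat y$. We obtain $\langle\hat v-w,\hat y-z\rangle\ge-\hat\varepsilon$ for all $w\in T(z)$, where
$$2\tau\hat\varepsilon=\|\hat y-x^m\|^2-\|\hat y-x^n\|^2+\sum_ie_i.$$
If $\hat\varepsilon$ were negative, maximality would give $\hat v\in T(\hat y)$, and the choice $(z,w)=(\hat y,\hat v)$ would yield a contradiction. Hence $\varepsilon_T(\hat y,\hat v)\le\hat\varepsilon$, which is (10).

When all $e_i\le0$, (7) and (10) give $\|\hat y-J_\tau x^m\|\le\|\hat y-x^m\|$, and (11) follows. $\square$

### 2.2. Exact sequences

We use the following standard facts [3, Chapters 21 and 23]. Each $J_t$ is nonexpansive and defined on all of $\mathcal H$. For fixed $x^0$, the function
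$$\rho(t):=\|J_tx^0-x^0\|,\qquad t>0,$$
is continuous and nondecreasing, and it tends to infinity if and only if (1) has no solution. The set $\overline{\operatorname{ran}T}$ is convex, so each of its elements $w$ satisfies
$$\langle w,\bar v\rangle\ge\|\bar v\|^2,\qquad\|w-\bar v\|^2\le\|w\|^2-\|\bar v\|^2.\tag{13}$$

We call $\{p^k\}$ an *exact sequence* if $p^{k+1}=J_{\lambda_k}p^k$. The distance between two exact sequences with the same parameters is nonincreasing. Moreover, if $w\in T(p^0)$, then
$$w^k:=(p^k-p^{k+1})/\lambda_k\in T(p^{k+1}),\qquad\|w^k\|\le\|w\|\quad\forall k.\tag{14}$$
Indeed, monotonicity gives $\langle w-w^0,w^0\rangle\ge0$, so $\|w^0\|\le\|w\|$, and the argument can be repeated.

## 3. Algorithmic applications

The following is Algorithm 1 of [19], with the requirement $\inf_k\lambda_k>0$ relaxed to $\Lambda_k\to\infty$.

**Algorithm 1.** Fix $x^0\in\mathcal H$ and $\bar\sigma\in[0,1)$. Use parameters $\lambda_k>0$ with $\Lambda_k\to\infty$, and tolerances $\sigma_k\in[0,\bar\sigma]$. At iteration $k$, find $y^k,v^k$ such that
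$$S_{\lambda_k,x^k}(y^k,v^k)\le\sigma_k\|y^k-x^k\|^2,\tag{15}$$
and set $x^{k+1}=x^k-\lambda_kv^k$.

Exact sequences correspond to $\bar\sigma=0$ and $y^k=x^{k+1}$. By (8), every exact sequence $\{p^k\}$ with the same parameters as $\{x^k\}$ satisfies
$$\|x^k-p^k\|^2\le\|x^0-p^0\|^2+\sum_{i<k}\frac{\sigma_i}{1-\sigma_i}\|p^{i+1}-p^i\|^2.\tag{16}$$
We shall write
$$R_k:=\max_{i\le k}\|x^i-x^0\|,\qquad\Theta_k:=\sum_{i<k}\frac{\sigma_i\lambda_i^2}{1-\sigma_i},\qquad\gamma:=\frac{1+\sqrt{\bar\sigma}}{1-\sqrt{\bar\sigma}}.$$
Note that $\Theta_k\le\bar\sigma\Lambda_k^2/(1-\bar\sigma)$.

### 3.1. General Hilbert spaces

Our first theorem quantifies the equivalence between boundedness and solvability. Estimates of this kind for contraction semigroups go back to Brézis [5].

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1, and put $\hat y^k=\Lambda_k^{-1}\sum_{i<k}\lambda_iy^i$. For every $k\ge1$,*
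$$\frac{\rho(\Lambda_k)}{2\gamma}\le\frac{\|\hat y^k-x^0\|}{\gamma}\le R_k\le\frac{3\rho(\Lambda_k)}{\sqrt{1-\bar\sigma}}.$$
*In particular, $\|\hat y^k\|\to\infty$ if and only if (1) has no solution.*

*Proof.* The first inequality is (11). By (15), $\|y^i-x^{i+1}\|\le\sqrt{\bar\sigma}\|y^i-x^i\|$, and therefore
$$\|y^i-x^{i+1}\|\le\frac{\sqrt{\bar\sigma}}{1-\sqrt{\bar\sigma}}\|x^{i+1}-x^i\|.$$
Since $\|x^{i+1}-x^i\|\le2R_k$ for $i<k$, we get
$$\|y^i-x^0\|\le\gamma R_k\qquad(i<k).\tag{17}$$
This proves the second inequality.

For the third, start an exact sequence at $p^0=J_{\Lambda_k}x^0$. The set $T(p^0)$ contains a vector of norm $\rho(\Lambda_k)/\Lambda_k$. For $j\le k$, (14) and (16) give
$$\|p^j-p^0\|\le\rho(\Lambda_k),\qquad\|x^j-p^j\|^2\le\frac{\rho(\Lambda_k)^2}{1-\bar\sigma}.$$
As $\|p^0-x^0\|=\rho(\Lambda_k)$, the triangle inequality completes the proof. $\square$

Next we determine how far the errors can move Pazy's limit.

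**Theorem 2.** *Let $\{x^k\}$ be generated by Algorithm 1. Whenever $w\in T(z)$,*
$$\|x^k-z+\Lambda_k\bar v\|\le\sqrt{\|x^0-z\|^2+\Theta_k\|w\|^2}+\Lambda_k\sqrt{\|w\|^2-\|\bar v\|^2}.$$
*Consequently,*
$$\limsup_{k\to\infty}\Big\|\frac{x^k}{\Lambda_k}+\bar v\Big\|\le\|\bar v\|\limsup_{k\to\infty}\frac{\sqrt{\Theta_k}}{\Lambda_k}.$$

*Proof.* Start an exact sequence at $p^0=z$. By (14) and (16), the first square root bounds $\|x^k-p^k\|$. By (13) and (14), the second term bounds the norm of
$$p^k-z+\Lambda_k\bar v=\sum_{i<k}\lambda_i(\bar v-w^i).$$
This proves the first assertion. Divide it by $\Lambda_k$, let $k\to\infty$, and then let $w\to\bar v$ within $\operatorname{ran}T$. $\square$

These bounds are attained for every choice of the parameters and tolerances.

**Example 1.** On $\mathbb R^2$, let $T(a,b)=\{1\}\times N_{[0,\infty)}(b)$. Then $\bar v=(1,0)\in T(0)$. Put $b_k=\sqrt{\Theta_k}$ and
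$$x^k=(-\Lambda_k,b_k),\qquad y^k=x^k-\Big(\frac{\lambda_k}{1-\sigma_k},0\Big),\qquad v^k=\frac{x^k-x^{k+1}}{\lambda_k}.$$
Definition (4) gives $\lambda_k\varepsilon_T(y^k,v^k)=b_k(b_{k+1}-b_k)$. Hence
$$S_{\lambda_k,x^k}(y^k,v^k)=\frac{\sigma_k^2\lambda_k^2}{(1-\sigma_k)^2}+b_{k+1}^2-b_k^2=\frac{\sigma_k\lambda_k^2}{(1-\sigma_k)^2}=\sigma_k\|y^k-x^k\|^2.$$
So the sequence is generated by Algorithm 1. With $z=0$ and $w=\bar v$, both inequalities of Theorem 2 are equalities.

Thus $x^k/\Lambda_k\to-\bar v$ holds for all operators and all admissible errors if and only if $\Theta_k=o(\Lambda_k^2)$. Because $\Lambda_k\to\infty$, condition (3) is equivalent to $\max_{i<k}\lambda_i=o(\Lambda_k)$, and hence to $\sum_{i<k}\lambda_i^2=o(\Lambda_k^2)$. It therefore implies $\Theta_k=o(\Lambda_k^2)$, and the converse holds for a fixed positive tolerance.

Under (3), Theorem 2 proves escape to infinity when $\bar v\ne0$. For convex minimization we can also handle $\bar v=0$ in any dimension.

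**Proposition 1.** *Let $T=\partial\varphi$, where $\varphi$ is proper, lower semicontinuous, convex and has no minimizer. Let $\{x^k\}$ be generated by Algorithm 1 under (3), and let $\{p^k\}$ be the exact sequence with the same parameters and $p^0=x^0$. Then $\|x^k\|\to\infty$ and $\|x^k-p^k\|=o(\|p^k\|)$.*

*Proof.* Write $\varphi_i=\varphi(p^i)$ for $i\ge1$. The subgradient inequality gives $\|p^{i+1}-p^i\|^2\le\lambda_i(\varphi_i-\varphi_{i+1})$ and, for $0\le j<k$,
$$0\le2\lambda_j(\varphi_{j+1}-\varphi_k)\le\|p^j-p^k\|^2-\|p^{j+1}-p^k\|^2.$$
In particular, $\max_{j\le k}\|p^j-p^0\|\le2\|p^k-p^0\|$, so $\|p^k\|\to\infty$ by Theorem 1. Summation yields
$$\sum_{i=1}^{k-1}\frac{\Lambda_i}{\lambda_i}\|p^{i+1}-p^i\|^2\le\sum_{i=1}^{k-1}\Lambda_i(\varphi_i-\varphi_{i+1})=\sum_{j<k}\lambda_j(\varphi_{j+1}-\varphi_k)\le\tfrac12\|p^k-p^0\|^2.$$
Since $\Lambda_i/\lambda_i\to\infty$, it follows that $\sum_{i<k}\|p^{i+1}-p^i\|^2=o(\|p^k\|^2)$. Now apply (16). $\square$

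### 3.2. The finite-dimensional case

Theorem 1 concerns the running maximum $R_k$. In finite dimensions the same order holds for the current iterate, without condition (3). Define the closed convex cone
$$D:=\{d\in\mathcal H\mid\langle d,w\rangle\le0\ \ \forall w\in\operatorname{ran}T\}.$$
The proof uses a distant point in place of the missing solution, in the spirit of Rockafellar's truncation argument [16].

**Theorem 3.** *Suppose that $\dim\mathcal H<\infty$ and that (1) has no solution. Every sequence generated by Algorithm 1 satisfies $\|x^k\|\to\infty$. More precisely,*
$$\frac1{4\gamma^2}\le\liminf_{k\to\infty}\frac{\|x^k\|}{\rho(\Lambda_k)}\le\limsup_{k\to\infty}\frac{\|x^k\|}{\rho(\Lambda_k)}\le\frac3{\sqrt{1-\bar\sigma}}.$$
*For every $d$ in the relative interior of $D$, the sequence $\langle d,x^k\rangle$ is nondecreasing and tends to $+\infty$.*

*Proof.* After a translation, $x^0=0$. By Corollary 1, $v^k\in\overline{\operatorname{ran}T}$. Hence $\langle d,x^k\rangle$ is nonnegative and nondecreasing for every $d\in D$.

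Theorem 1 gives $R_k\to\infty$. For large $k$ we can therefore choose $t_k\ge1$ with $\rho(t_k)=\gamma R_k$. Put $u^k=J_{t_k}0$, so that
$$\|u^k\|=\gamma R_k,\qquad -u^k/t_k\in T(u^k).$$
For $w\in T(z)$, monotonicity gives
$$\langle w,u^k-z\rangle\le\langle u^k,z-u^k\rangle/t_k\le\|z\|^2/4.$$
Thus every cluster point of $u^k/\|u^k\|$ lies in $D$. Since the unit sphere is compact, there are unit vectors $d^k\in D$ with $d^k-u^k/\|u^k\|\to0$.

By (17), $\langle-u^k,y^i-u^k\rangle\ge0$ for $i<k$. Inequality (9) then shows that $\|x^i-u^k\|$ is nonincreasing for $0\le i\le k$. Choose $j\le k$ with $\|x^j\|=R_k$. From $\|x^j-u^k\|\le\|u^k\|$ we obtain $\langle u^k,x^j\rangle\ge R_k^2/2$. Therefore
$$\|x^k\|\ge\langle d^k,x^k\rangle\ge\langle d^k,x^j\rangle\ge\Big(\frac1{2\gamma}-o(1)\Big)R_k.$$
Theorem 1 now gives the stated bounds.

If $d$ is in the relative interior of $D$, there is $\beta>0$ such that $d-\beta d^k\in D$ for all these $k$. Hence $\langle d,x^k\rangle\ge\beta\langle d^k,x^k\rangle\to\infty$. $\square$

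To identify the leading term of $x^k$, we need to understand the shape of an exact sequence on a large scale. Let $p(\cdot)$ be its piecewise linear interpolation, with $p(\Lambda_k)=p^k$, and put
$$h(t):=\max\{\|p^{i+1}-p^i\|\mid\Lambda_i\le t\}.$$

**Lemma 3.** *Suppose that $\dim\mathcal H<\infty$ and that (1) has no solution. Let $\{p^k\}$ be an exact sequence with $p^0=x^0=0$, whose parameters satisfy $\Lambda_k\to\infty$ and (3). Then:*

*(a) every cluster point of $p^k/\|p^k\|$ lies in $D$;*

*(b) $h(t)=o(\rho(t))$ as $t\to\infty$;*

*(c) there is a constant $c$, depending only on $T$, such that for each integer $N\ge1$ and all sufficiently large $t$, the interval $[0,t]$ can be split into $N$ intervals $I$ with $\operatorname{diam}p(I)\le c\rho(t)/N$.*

*Proof.* By Theorem 3, $\|p^k\|\to\infty$. By Theorem 1, $\|p^i\|\le3\rho(\Lambda_k)$ for $i\le k$.

(a) If $\bar v\ne0$, Theorem 2 gives $p^k/\Lambda_k\to-\bar v$, and $-\bar v\in D$ by (13).

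Suppose that $\bar v=0$, and fix $\delta>0$. Start an exact sequence $\{q^k\}$, with the same parameters, at a point where $T$ has a value of norm at most $\delta$. By (14) and monotonicity,
$$\langle w,q^k-z\rangle\le\delta\|q^k-z\|\qquad\text{whenever }w\in T(z).$$
The difference $q^k-p^k$ is bounded, so every cluster point $d$ of $p^k/\|p^k\|$ satisfies $\langle w,d\rangle\le\delta$. Letting $\delta\to0$ proves (a).

For the remaining parts, let $P$ be the orthogonal projection onto the span of $D$. Part (a) and compactness give $(I-P)p^k=o(\|p^k\|)$, and thus
$$\max_{i\le k}\|(I-P)p^i\|=o(\rho(\Lambda_k)).\tag{18}$$
Choose $d$ in the relative interior of $D$, scaled so that $d+u\in D$ for all $u\in\operatorname{span}D$ with $\|u\|\le1$. Then $\|Pw\|\le-\langle d,w\rangle$ for every $w\in\operatorname{ran}T$. With $a=3\|d\|$, it follows that
$$\sum_{i<k}\|P(p^{i+1}-p^i)\|\le\langle d,p^k\rangle\le a\rho(\Lambda_k).\tag{19}$$

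(b) Fix $N$, take $k$ large, and abbreviate $\rho=\rho(\Lambda_k)$. By (3), $\max_{i<k}\lambda_i\le\Lambda_k/(2N)$. Cut the sequence at the first index $i$ with $\Lambda_i\ge j\Lambda_k/N$, for each $j=0,\dots,N$. This gives $N$ blocks of steps, each of duration at least $\Lambda_k/(2N)$.

By (18) and (19), one of these blocks, say $p^m,\dots,p^n$, has diameter at most $2a\rho/N$. Put $\tau=\Lambda_n-\Lambda_m$ and $z=J_\tau p^m$. Then (11) gives
$$\|z-p^m\|\le\frac{4a\rho}{N},\qquad w:=\frac{p^m-z}{\tau}\in T(z),\qquad\|w\|\le\frac{8a\rho}{\Lambda_k}.$$
Start an exact sequence from $z$ at index $m$. It stays within $4a\rho/N$ of $\{p^i\}$, and by (14) its step at index $k$ has length at most $\lambda_k\|w\|$. Therefore
$$\|p^{k+1}-p^k\|\le8a\rho(\Lambda_k)\Big(\frac1N+\frac{\lambda_k}{\Lambda_k}\Big).$$
Since $N$ is arbitrary, $\|p^{k+1}-p^k\|=o(\rho(\Lambda_k))$. The function $\rho$ is nondecreasing and unbounded, so (b) follows.

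(c) By (19) and (b), the curve $Pp$ has length at most $2a\rho(t)$ on $[0,t]$ for large $t$. By (18) and (b), $\max_{s\le t}\|(I-P)p(s)\|=o(\rho(t))$. Split $[0,t]$ into $N$ intervals on which $Pp$ has equal length. Then (c) holds with $c=3a$. $\square$

The diameters in (c) are of order $\rho/N$, and by Lemmas 1 and 2 it is their squares that accumulate. The total is of order $\rho^2/N$, which is negligible for large $N$. This is the idea behind the next theorem.

**Theorem 4.** *Suppose that $\dim\mathcal H<\infty$ and that (1) has no solution. Fix any $\zeta^0\in\mathcal H$ and put $\zeta^j=J_1^j\zeta^0$. Every sequence generated by Algorithm 1 with parameters satisfying (3) obeys*
$$\lim_{k\to\infty}\frac{\|x^k-\zeta^{\lfloor\Lambda_k\rfloor}\|}{\|x^k\|}=0.\tag{20}$$
*The sequences $x^k/\|x^k\|$ and $\zeta^j/\|\zeta^j\|$ have the same cluster points. Each such point $d$ belongs to $D$ and satisfies $\langle d,w\rangle<0$ for some $w\in\operatorname{ran}T$.*

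*Proof.* By translation and the nonexpansiveness of $J_1$, we may take $x^0=\zeta^0=0$. Let $\{p^k\}$ be the exact sequence from $0$ with parameters $\lambda_k$. Lemma 3 applies to its interpolation $p(\cdot)$, and also to the interpolation $\zeta(\cdot)$ of $\{\zeta^j\}$.

*Step 1: removing the errors.* Fix $N$ and use the partition of Lemma 3(c) for $p$, with $t=\Lambda_k$. Consider the steps whose time intervals lie within one interval $I$ of the partition. For these steps $e_i=-\|p^{i+1}-p^i\|^2$. Since $S\ge0$, inequality (10) bounds the sum of their squared lengths by $(\operatorname{diam}p(I))^2$. Fewer than $N$ steps are cut by a partition point. Thus
$$\sum_{i<k}\|p^{i+1}-p^i\|^2\le\frac{c^2\rho(\Lambda_k)^2}{N}+Nh(\Lambda_k)^2.$$
Divide by $\rho(\Lambda_k)^2$, let $k\to\infty$, and then let $N\to\infty$. By (16),
$$\|x^k-p^k\|=o(\rho(\Lambda_k)).\tag{21}$$

*Step 2: changing the parameters.* Fix $N$ and take $t$ large. Let $0=t_0<\dots<t_n=t$, with $n\le2N$, be the common refinement of the partitions that Lemma 3(c) gives for $p$ and for $\zeta$. Define
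$$\tau_l=t_{l+1}-t_l,\qquad q^0=0,\qquad q^{l+1}=J_{\tau_l}q^l.$$
We show that both $p(t)$ and $\zeta(t)$ are close to $q^n$.

If $\Lambda_i\le s<s'\le\Lambda_{i+1}$, then $p(s')=p(s)-(s'-s)w^i$ with $w^i\in T(p^{i+1})$, and
$$S_{s'-s,\,p(s)}(p^{i+1},w^i)=\|p^{i+1}-p(s')\|^2\le\|p^{i+1}-p(s)\|^2.$$
So the passage from $p(t_l)$ to $p(t_{l+1})$ consists of finitely many steps with $e_i\le0$, in the notation of Lemma 2. All their points $y^i$ lie within $c\rho(t)/N+h(t)$ of $p(t_l)$. By (10), there is a pair $(\hat y,\hat v)$ such that
$$p(t_{l+1})=p(t_l)-\tau_l\hat v,\qquad S_{\tau_l,\,p(t_l)}(\hat y,\hat v)\le\Big(\frac{c\rho(t)}N+h(t)\Big)^2.$$
Applying Lemma 1 for $l=0,\dots,n-1$, we get
$$\|p(t)-q^n\|^2\le2N\Big(\frac{c\rho(t)}N+h(t)\Big)^2.$$
The same argument applies to $\zeta$, with its own function $h$ and the same points $q^l$. Hence
$$\limsup_{t\to\infty}\frac{\|p(t)-\zeta(t)\|}{\rho(t)}\le\frac{2\sqrt2\,c}{\sqrt N}.$$
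Since $N$ is arbitrary,
$$\|p(t)-\zeta(t)\|=o(\rho(t)).\tag{22}$$

*Step 3: conclusion.* Relations (21), (22) and Lemma 3(b) give $x^k-\zeta^{\lfloor\Lambda_k\rfloor}=o(\rho(\Lambda_k))$. By Theorem 3, this is (20).

Conversely, for each $j$ choose $k$ with $\Lambda_k\le j<\Lambda_{k+1}$. The same relations give $\zeta^j-x^k=o(\rho(j))=o(\|\zeta^j\|)$. The two normalized sequences therefore have the same cluster points, and these lie in $D$ by Lemma 3(a).

If such a point $d$ were orthogonal to $\operatorname{ran}T$, then $\langle d,x^k\rangle$ would vanish for all $k$. This is impossible, because $\langle d,x^k\rangle/\|x^k\|\to1$ along a subsequence. $\square$

Condition (3) cannot be weakened when $\sigma_k\equiv\sigma>0$. In Example 1 we may take $\zeta^j=(-j,0)$. Then $\|x^k-\zeta^{\lfloor\Lambda_k\rfloor}\|\ge\sqrt{\Theta_k}$ and $\|x^k\|=O(\Lambda_k)$, so (20) forces (3).

### 3.3. The case of VIP

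For problem (2), put $F_k(y)=\lambda_kF(y)+y-x^k$. The regularized gap function of the $k$-th subproblem is
$$f_k(y)=\max_{u\in C}\Big\{\langle F_k(y),y-u\rangle-\tfrac12\|y-u\|^2\Big\}.$$
Algorithm 2 of [19] uses it as the acceptance test.

**Algorithm 2.** Fix $x^0\in C$, and take $\lambda_k,\sigma_k$ as in Algorithm 1. At iteration $k$, find $y^k\in C$ such that
$$f_k(y^k)\le\frac{\sigma_k}2\|y^k-x^k\|^2,$$
and set $x^{k+1}=P_C(x^k-\lambda_kF(y^k))$, where $P_C$ is the projection onto $C$.

**Theorem 5.** *Theorems 1–4 hold for Algorithm 2, under their respective hypotheses, with $T=F+N_C$ and*
$$D=\{d\mid C+d\subset C,\ \ \langle F(y),d\rangle\le0\ \ \forall y\in C\}.$$
*In particular, if $\dim\mathcal H<\infty$ and $\inf_k\lambda_k>0$, exactly one of the following occurs:*

*(i) $\mathrm{VIP}(F,C)$ has a solution, and $\{x^k\}$ converges to a solution;*

*(ii) $\mathrm{VIP}(F,C)$ has no solution, and $\|x^k\|\to\infty$ with the order $\rho(\Lambda_k)$.*

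*In case (ii), if (3) holds, then (20) holds and every cluster point of $x^k/\|x^k\|$ belongs to $D$.*

*Proof.* Put $v^k=(x^k-x^{k+1})/\lambda_k$. Lemma 4 of [19] states that $S_{\lambda_k,x^k}(y^k,v^k)\le2f_k(y^k)$ for $T=F+N_C$. Thus Algorithm 2 is an instance of Algorithm 1.

Since $N_C(y)$ is a cone, $d\in D$ if and only if $\langle F(y),d\rangle\le0$ and $\langle\nu,d\rangle\le0$ for all $y\in C$ and $\nu\in N_C(y)$. The second requirement is equivalent to $C+d\subset C$, because $C$ is the intersection of its supporting half-spaces.

The convergence in (i) is [19, Theorem 5]. The remaining assertions follow from Theorems 3 and 4. $\square$

The methods of Korpelevich and Tseng, for an $L$-Lipschitz monotone forward operator, are instances of Algorithm 1 when their stepsizes lie in a compact subinterval of $(0,1/L)$. So is the forward-backward method for an $\alpha$-cocoercive forward operator, with stepsizes in a compact subinterval of $(0,2\alpha)$; see [20]. On a finite-dimensional problem without solutions, all of these methods therefore follow the same curve to leading order, however $T$ is split.

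## 4. Recurrence in infinite dimensions

We now show that the dimension assumption in Theorems 3 and 4 cannot be removed.

Two ingredients are classical. We use slow planar rotations about distant centers, as in Edelstein's fixed-point-free isometry [8]. We also define the operator along the intended orbit and then extend it, as Genel and Lindenstrauss did [9]. The difficulty is that proximal steps damp rotations, so the rotating coordinates must be reset from time to time. A reset needs a large error, which (15) permits only during a long step. Lemma 5 shows how to produce a long step from an arbitrarily slow motion.

Fix $\sigma\in(0,1)$ and put $\eta=\sigma/16$. By a *path* we mean a sequence $\{a^k\}$ in a Hilbert space, together with *slacks* $\delta_k\ge0$, such that the vectors $u^k=a^k-a^{k+1}$ satisfy
$$\Gamma(j,k):=\langle u^j-u^k,a^{j+1}-a^{k+1}\rangle\ge-\delta_j-\delta_k\qquad\forall j,k.\tag{23}$$
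Its *deficits* are the numbers
$$\Delta_k:=\delta_k+\delta_{k+1}-\eta\|u^k\|^2.$$
An orthogonal direct sum of paths is a path, with the slacks and deficits added. If we multiply $a^k$ by $\theta$ and $\delta_k$ by $\theta^2$, we obtain a path with deficits $\theta^2\Delta_k$.

**Lemma 4.** *Let $\{a^k\}_{k\ge0}$ be a path in a Hilbert space $X$, with $\Delta_k\le0$ for all $k$. Let $\{\mathbf e_k\}$ be the standard basis of $\ell^2$. There is a Lipschitz monotone map $F$ on $X\oplus\ell^2$ such that*
$$x^k=(a^k,\sqrt{\delta_k}\,\mathbf e_k)$$
*is generated by Algorithm 2 with $C=X\oplus\ell^2$, $\lambda_k\equiv1$ and $\sigma_k\equiv\sigma$.*

*Proof.* Put $b^k=\sqrt{\delta_k}\,\mathbf e_k$, $v^k=x^k-x^{k+1}$ and $\tilde y^k=(a^{k+1},b^k)$. For $j\ne k$,
$$\langle v^j-v^k,\tilde y^j-\tilde y^k\rangle=\Gamma(j,k)+\delta_j+\delta_k+\langle b^{j+1},b^k\rangle+\langle b^{k+1},b^j\rangle\ge0.$$
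Hence there is a maximal monotone operator $A$ with $v^k\in A(\tilde y^k)$ for all $k$.

Let $\mu=\sqrt\eta\le1/4$, and let $F=(I-(I+\mu A)^{-1})/\mu$ be the Yosida approximation of $A$. It is monotone and Lipschitz. At $y^k=\tilde y^k+\mu v^k$ it takes the value $v^k$, so $x^{k+1}=x^k-F(y^k)$. Moreover,
$$y^k-x^{k+1}=\big(\mu u^k,\,(1+\mu)(b^k-b^{k+1})\big),\qquad y^k-x^k=\big(-(1-\mu)u^k,\,\mu(b^k-b^{k+1})\big).$$
Since $\|b^k-b^{k+1}\|^2=\delta_k+\delta_{k+1}\le\eta\|u^k\|^2$, we conclude that
$$2f_k(y^k)=\|y^k-x^{k+1}\|^2\le3\eta\|u^k\|^2\le\sigma(1-\mu)^2\|u^k\|^2\le\sigma\|y^k-x^k\|^2.\qquad\square$$

A *loop of length $M$* is a path indexed by $\mathbb Z$ such that $a^k=0$ for $k\le-M$ and for $k\ge0$, and $\delta_k=0$ for $k<-M$ and for $k\ge0$. Its deficits vanish outside $-M-1\le k\le-1$. A loop of length $M$ is also a loop of any greater length.

**Lemma 5.** *For every $q\ge1$ and every integer $n\ge1$, there is a loop in a separable Hilbert space such that*
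$$\Delta_k\le1\quad\forall k,\qquad\qquad\Delta_k\le1-q\quad(-n\le k<0).$$

*Proof.* We first prove the assertion for one value $q_0>1$ that does not depend on $n$, and then iterate.

*Step 1: the curve.* Fix a smooth function $g\ge0$, supported in $[0,1]$, with unit norm in $L^2(\mathbb R)$. Put $g_s=g(\cdot-s)$ and $K(s)=\langle g,g_s\rangle$. Then $0\le K\le1$, and $K(s)=0$ for $s\ge1$. For $0<s\le1$ and $m=\lceil1/s\rceil\le2/s$, we have $\sqrt2=\|g-g_{ms}\|\le m\|g-g_s\|$. Hence
$$1-K(s)\ge s^2/4\qquad(0\le s\le1).\tag{24}$$

Let $\ell\ge\max\{2,n\}$ be large. Define a concave $C^1$ function $r$ on an interval $[-M,0]$, vanishing at both ends, in three pieces:

* it rises with slope $1/\ell$ to a height in $[6\ell,6\ell+1]$;
* it continues with $r''=-1/\ell$ until its slope equals $-1$;
* it falls to zero with slope $-1$.

Choose the height so that the total duration $M$ is an integer. On the middle piece, $r$ rises by $1/(2\ell)$ and then falls by $\ell/2$. Consequently, $r\le7\ell$ and $rr'\le7$ everywhere, and the last piece has length at least $5\ell$. Also, $r\ge4\ell$ on the middle piece and for a time $\ell$ after it.

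Set $a(t)=r(t)g_{t/\ell}$ on $[-M,0]$. With $G=1+7\|g'\|+7\|g''\|$, differentiation gives $\|a'\|\le G$ and, almost everywhere, $\|a''\|\le G/\ell$. Put $a^k=a(k)$ for $-M\le k\le0$, and $a^k=0$ otherwise.

*Step 2: verification of (23).* For $-M\le s<t\le0$, write $\kappa=K((t-s)/\ell)$. Then
$$\|a(s)-a(t)\|^2=(1-\kappa)\big(r(s)^2+r(t)^2\big)+\kappa\big(r(s)-r(t)\big)^2.$$
Half of the derivative of this expression under a common shift of $s$ and $t$ is
$$\Phi(s,t)=(1-\kappa)\big(r(s)r'(s)+r(t)r'(t)\big)+\kappa\big(r(s)-r(t)\big)\big(r'(s)-r'(t)\big).$$
Suppose that the last term is positive. Then $t-s<\ell$, the interval $[s,t]$ meets the middle piece, and $r'(t)<0$. In particular, $r(t)\ge4\ell$. By concavity and (24), the last term is at most
$$\frac{(t-s)^2}{\ell}|r'(t)|\le(1-\kappa)r(t)|r'(t)|,$$
so it is cancelled by $(1-\kappa)r(t)r'(t)$. It follows that $\Phi\le14$ in all cases. When $s$ and $t$ both lie in the last piece, $\Phi\le0$.

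For $-M\le j<k<0$,
$$\begin{aligned}\Gamma(j,k)&=\tfrac12\big(\|a^j-a^k\|^2-\|a^{j+1}-a^{k+1}\|^2-\|u^j-u^k\|^2\big)\\&=-\int_0^1\Phi(j+s,k+s)\,ds-\tfrac12\|u^j-u^k\|^2.\end{aligned}$$
Thus $\Gamma(j,k)\ge-B$, where $B:=14+2G^2$. If also $j\ge-n$, then $\Gamma(j,k)\ge-G^2n^2/(2\ell^2)$, which is at least $-\eta/2$ for large $\ell$.

If $-M\le k<0$ and $j$ lies outside this range, then
$$\Gamma(j,k)=\langle u^k,a^{k+1}\rangle=\tfrac12\big(r(k)^2-r(k+1)^2-\|u^k\|^2\big)\ge-B.$$
For $k\ge-n$ this quantity equals $(|k|-1)\big(|k|K(1/\ell)-|k|+1\big)$. It is nonnegative once $\ell$ is so large that $K(1/\ell)\ge1-1/n$. If both indices lie outside the range, then $\Gamma(j,k)=0$.

We therefore obtain a loop by taking $\delta_k=B$ for $-M\le k<-n$, and $\delta_k=\eta/4$ for $-n\le k<0$. All its deficits are at most $2B$. On the last $n$ steps, $\|u^k\|\ge r(k)-r(k+1)=1$, so $\Delta_k\le-\eta/2$. Scaling by $(2B)^{-1/2}$ proves the assertion for
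$$q_0=1+\frac{\eta}{4B},$$
which is independent of $n$.

*Step 3: iteration.* Suppose that the assertion holds for $q$ and for $q'$, with every $n$. Take a loop for $(q',n)$, with deficits $\Delta'_k$ and length $M'\ge n$. Take another for $(q,M'+1)$, with deficits $\Delta_k$. Scale the first by $\sqrt q$ and form the direct sum. Its deficits $\Delta_k+q\Delta'_k$ are at most

* $1$, for $k<-M'-1$ and for $k\ge0$;
* $(1-q)+q=1$, for $-M'-1\le k<0$;
* $(1-q)+q(1-q')=1-qq'$, for $-n\le k<0$.

So the assertion holds for $qq'$. It thus holds for all powers of $q_0$, and hence for every $q\ge1$. $\square$

**Theorem 6.** *Let $\mathcal H$ be infinite-dimensional and let $\sigma\in(0,1)$. There exist a Lipschitz monotone map $F:\mathcal H\to\mathcal H$ without zeros, and a sequence generated by Algorithm 2 with $C=\mathcal H$, $\lambda_k\equiv1$ and $\sigma_k\equiv\sigma$, such that*
$$\liminf_{k\to\infty}\|x^k-x^0\|=0,\qquad\limsup_{k\to\infty}\|x^k\|=\infty.$$

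*Proof.* We build a path from countably many loops and rotating coordinates.

*Choice of scales.* Put $N_0=1$. For $j\ge1$, given $N_{j-1}$ and $c_1,\dots,c_{j-1}$, set
$$s_j=\frac{2^{-j}}{N_{j-1}},\qquad\beta_j=\frac{\eta s_j^2}2,\qquad E_j=8\sum_{l<j}c_l^2.$$
Apply Lemma 5 with $n=2$ and $q=1+E_j/\beta_j$, and scale by $\sqrt{\beta_j}$. This gives a loop, of some length $M_j\ge2$, whose deficits are at most $\beta_j$ everywhere and at most $-E_j$ on its last two steps.

Choose an even integer $N_j\ge\max\{8,\,N_{j-1}+M_j+2\}$ so large that, with $\omega_j=\tan(2\pi/N_j)$,
$$\cos^{2N_j}(2\pi/N_j)\ge\tfrac12,\qquad c_j:=s_j/\omega_j\ge j.$$
Shift the $j$-th loop in time so that it ends at $N_j$. Its points, slacks and deficits then vanish unless $N_{j-1}<k<N_j$.

*The rotating coordinates.* Identify $\mathbb R^2$ with $\mathbb C$. For each $j\ge1$, set $\xi_j^0=0$ and
$$\xi_j^{k+1}=\begin{cases}0,&\text{if }k+1=N_l\text{ for some }l>j\quad\text{(a reset)},\\[4pt]c_j+\dfrac{\xi_j^k-c_j}{1+\mathrm i\omega_j},&\text{otherwise.}\end{cases}$$
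This sequence stays in the disc $|\xi-c_j|\le c_j$, so $|\Gamma|\le8c_j^2$ for every pair of steps. At a step other than a reset,
$$\xi_j^k-\xi_j^{k+1}=\mathrm i\omega_j(\xi_j^{k+1}-c_j),$$
so $\Gamma=0$ for any two such steps. Hence $\{\xi_j^k\}$ is a path, with slack $8c_j^2$ at the resets and zero elsewhere.

This coordinate is not reset up to time $N_j$. For $k<N_j$ its step has length $s_j\cos^{k+1}(2\pi/N_j)$, which lies between $s_j/\sqrt2$ and $s_j$. Its deficits are therefore at most $-\beta_j$ for $k<N_j$. Furthermore,
$$|\xi_j^k|\le2^{-j}\quad(k\le N_{j-1}),\qquad|\xi_j^{N_j/2}|\ge c_j\ge j,\tag{25}$$
and
$$|\xi_j^{N_j}|=c_j\big(1-\cos^{N_j}(2\pi/N_j)\big)\le\frac{2\pi^2c_j}{N_j}\le\pi s_j.\tag{26}$$

*The direct sum.* Let $\{a^k\}_{k\ge0}$ be the direct sum of all the shifted loops and all the rotating coordinates. By (25), each $a^k$ has finite norm. At each time only finitely many slacks are nonzero. So $\{a^k\}$ is a path in a separable Hilbert space $X$.

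Its deficit at $k=0$ is nonpositive, since $\delta_0=\delta_1=0$. For $N_{j-1}\le k<N_j$, the contributions to the deficit are as follows:

* the coordinate $\xi_j$ contributes at most $-\beta_j$, and the later coordinates contribute at most $0$;
* the earlier coordinates together contribute at most $E_j$ if $k\in\{N_j-2,N_j-1\}$, and at most $0$ otherwise;
* the $j$-th loop contributes at most $-E_j$ at those two indices and at most $\beta_j$ otherwise, while the other loops contribute $0$.

Thus every deficit is nonpositive, and Lemma 4 provides $F$ and $\{x^k\}$, with $x^0=0$.

At time $N_j$ all loops and all slacks vanish, and $\xi_1,\dots,\xi_{j-1}$ have just been reset. By (25) and (26),
$$\|x^{N_j}\|^2\le\pi^2s_j^2+\sum_{l>j}4^{-l}\to0,\qquad\|x^{N_j/2}\|\ge j.$$
The sequence is unbounded, so $F$ has no zero by Theorem 1.

Finally, identify $X\oplus\ell^2$ with a closed subspace of $\mathcal H$, and compose $F$ with the orthogonal projection onto it. This preserves all the required properties. $\square$

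## 5. Concluding remarks

In finite dimensions, the convergence theorem of [19] becomes a full alternative under the original parameter rules: the iterates either converge to a solution or tend to infinity with the order $\rho(\Lambda_k)$. Under (3), their leading term is that of the exact unit-step method. By Theorems 3 and 6, for any fixed positive tolerance, guaranteed escape on all unsolvable problems characterizes the finite-dimensional Hilbert spaces. The conclusion of [19] for solvable problems is unchanged.

Theorem 2 and Proposition 1 show that, under (3), a failure of escape requires $\bar v=0$ and an operator that is not a subdifferential.

Two questions are not settled here. Theorem 4 gives no rate for the convergence in (20). Theorem 6 uses specially chosen admissible errors, and it does not decide whether the particular errors produced by Tseng's method can cause recurrence.
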